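# Optimal-Time Cost Estimation and Local Computation for Metric Clustering

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Finding good centers for *k-median* or *k-means* in an $n$-point metric space takes about $nk$ distance queries, and about $k^2$ if an additive error proportional to the diameter is allowed. We show that far fewer queries suffice to learn the optimal cost, or the center that serves a given point.

In time $\widetilde O(n/\epsilon^2)$ we estimate the $k$-median cost *for all $k$ simultaneously*, within a factor arbitrarily close to 4 and with a slack of $1+\epsilon$ in the number of centers. In the additive model we need no slack, and the time is $\widetilde O(k/\epsilon^2)$, independent of $n$. Both bounds extend to $k$-means with a larger constant factor, and both are optimal up to logarithmic factors for $\epsilon=\Omega(1/\sqrt k)$. We also give a local computation algorithm for $k$-median. In the additive model it finds the center of any given point, in one consistent $(8+\epsilon)$-approximate clustering, with a number of queries nearly linear in $k$. The results rest on an explicit formula that determines the $k$-median cost of every metric space within a factor of 4.

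*Keywords:* clustering; $k$-median; $k$-means; sublinear-time algorithms; local computation

## 1. INTRODUCTION

Clustering is often applied to data sets that are too large for all pairwise distances to be evaluated. Random sampling can make the running time independent of the number of points. It does not remove the dependence on the number of clusters, which is itself very large in applications such as quantization and deduplication. On the other hand, the full list of centers is often not needed. To choose the number of clusters, one only needs to know how the optimal cost depends on it. To classify a few points, one only needs their own centers. This paper studies the complexity of these two tasks.

Let $(V,d)$ be a metric space with $n$ points, in which distinct points may be at distance zero. An algorithm may draw a uniformly random point, query a distance, or perform an arithmetic operation in unit time. For a fixed $z\ge1$ and a nonempty $C\subseteq V$, let
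$$\mathrm{cost}(C)=\frac1n\sum_{x\in V}d(x,C)^z,\qquad \mathrm{opt}_k=\min_{|C|\le k}\mathrm{cost}(C).$$
The *$k$-median problem* is the case $z=1$, and the *$k$-means problem* is the case $z=2$. We consider two models.

- In the *multiplicative model*, all nonzero distances lie in a known range $[1,R]$ and no additive error is allowed. Here $\widetilde O$ hides powers of $\log(nR/\epsilon)$.
- In the *additive model*, an upper bound $\Delta$ on the diameter is known and an additive error $\epsilon\Delta^z$ is allowed. Here $\widetilde O$ hides powers of $\log(k/\epsilon)$.

### 1.1. Previous Research

***1.1.1. Finding Centers.*** Following work of Indyk [15], Mettu and Plaxton [19] gave a constant-factor approximation for $k$-median in time $\widetilde O(nk)$, together with an $\Omega(nk)$ lower bound. The additive model is due to Mishra et al. [21]. Czumaj and Sohler [9] proved that an $\alpha$-approximation for a sample of $\widetilde O(k/\epsilon)$ points is essentially a $2\alpha$-approximation for the input, up to the additive error. This gives a running time of $\widetilde O(k^2/\epsilon^2)$. Related bounds for balanced instances appear in [14, 20]. In polynomial time one can take $\alpha=2+\epsilon$ [7], and $\alpha=1+2/e+\epsilon$ has recently been announced [22]. All these sampling algorithms cluster the sample, and they take time at least quadratic in $k$.

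***1.1.2. Estimating the Cost.*** Bădoiu et al. [3] estimate the cost of uniform facility location within a constant factor in time $O(n\log^2n)$, by sampling the radii introduced by Mettu and Plaxton [18]. This yields a $k$-median estimate only if a constant factor is also lost in the number of centers. They further prove that estimating the $k$-median cost takes $\Omega(n^2)$ queries for $k=n/2$. Estimators with $\widetilde O(n)$ queries are known for the metric minimum spanning tree [10] and for single-linkage costs [23]. Charikar and Waingarten [5] study the space needed to sketch clustering costs in $\ell_p$. We know of no earlier constant-factor estimator that, for general $k$, makes $o(k^2)$ queries in the additive model, or $o(nk)$ queries with slack $1+\epsilon$ in the multiplicative model.

***1.1.3. Lagrangian Relaxation.*** Jain and Vazirani [16] reduced $k$-median to approximating facility location without any loss on the opening cost. Archer et al. [2] showed that a variant of the Mettu–Plaxton algorithm has this property. The work closest to ours is that of Bhattacharya et al. [4]. They build a fractional solution from modified Mettu–Plaxton radii, and so maintain a constant-factor estimate of the $k$-median cost in time $\widetilde O(k)$ per update, or $\widetilde O(nk)$ for a static input. That such radii determine the $k$-median cost up to some constant is implicit in their work. Cohen-Addad et al. [8] use related radii in a parallel algorithm for $k$-means.

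### 1.2. New Contribution

Throughout, $\beta>0$ is an arbitrarily small constant.

***1.2.1. A Formula for the Cost.*** For $\lambda>0$, let $\alpha_\lambda(x)$ be the Mettu–Plaxton radius of $x$, that is, the solution $t$ of $\frac1n\sum_y(t-d(x,y))^+=\lambda$. We prove that in every metric space and for every $k$, the number
$$\sup_{\lambda>0}\Big(\frac1n\sum_x\alpha_\lambda(x)-\lambda k\Big)$$
lies between $\frac12\mathrm{opt}_k$ and $2\,\mathrm{opt}_k$ (Theorem 1). An analogous formula holds for every $z$ (Theorem 2).

***1.2.2. Estimating the Cost.*** In the multiplicative model we compute, in total time $\widetilde O(n/\epsilon^2)$, numbers $Z_1,\dots,Z_n$ such that
$$\mathrm{opt}_{\lceil(1+\epsilon)k\rceil}\le Z_k\le(4+\beta)\,\mathrm{opt}_k\qquad\text{for all }k$$
(Theorem 3). Thus the whole cost curve can be estimated in about the time needed to evaluate a single center. In the additive model we compute, in time $\widetilde O(k/\epsilon^2)$, a number between $\mathrm{opt}_k$ and $(4+\beta)\mathrm{opt}_k+\epsilon\Delta$ (Theorem 4). Both results hold for $k$-means with a larger constant, which we have not optimized.

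***1.2.3. Local Computation.*** We give a local computation algorithm, in the sense of Rubinfeld et al. [24], for $k$-median (Theorem 5). In the additive model it returns the center of a given point after $k\cdot\mathrm{poly}(\epsilon^{-1}\log n)$ distance queries. Different calls share only their random bits, yet the answers form one $(8+\epsilon)$-approximate clustering with at most $k$ centers. There is also a multiplicative version.

***1.2.4. Lower Bounds.*** For $\epsilon\ge10/\sqrt k$ and any finite approximation factor, the two estimation problems require $\Omega(n/\epsilon^2)$ and $\Omega(k/\epsilon^2)$ queries. In the additive model, listing the centers requires $\Omega(k^2)$ queries and local computation requires $\Omega(k)$ (Theorem 6). So the quadratic gap between listing the centers and the other two tasks is inherent.

We do not determine the best approximation factor. In the additive model it is at least 2, because $o(n)$ queries cannot detect a single point at distance $\Delta/2$ from all others in an otherwise uniform metric. We also do not treat the min-sum and balanced objectives of [9]; see [17] for recent progress on those.

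### 1.3. High Level Description of Our Approach

Our estimators follow one scheme, which never constructs a clustering.

```
Generic estimation scheme (V, k)

for each λ in a geometric sequence:
    estimate the average radius G(λ) by random sampling
return a fixed multiple of the largest value of G(λ) − λk
```

The analysis has three steps.

(i) We show that *every* maximal well-separated set of points with locally minimal radii is a good solution for opening cost $\lambda$. Unlike in [18], the order in which points are chosen plays no role. This freedom lets us reach exactly $k$ centers at no loss.

(ii) We show that the radius of $x$ can be estimated in time about $\alpha_\lambda(x)/\lambda$. When the average radius is small we need many sample points, but then they are cheap on average. The two effects cancel.

(iii) For local computation we apply (i) to a sample whose conflict graph has small degree. Since any maximal independent set will do, we can use a known local algorithm to find one.

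## 2. ANALYSIS OF THE *k*-MEDIAN PROBLEM

We write $\mathbf E_x$ for the average over $x\in V$, and $\Delta$ for any upper bound on the diameter. Let
$$\psi_x(t)=\mathbf E_y\big(t-d(x,y)^z\big)^+ .$$
This function is convex and strictly increasing for $t\ge0$, and $\psi_x(0)=0$. For $\lambda>0$ define
$$\alpha_\lambda(x)=\psi_x^{-1}(\lambda),\qquad G(\lambda)=\mathbf E_x\,\alpha_\lambda(x),\qquad \Phi_k=\sup_{\lambda>0}\big(G(\lambda)-\lambda k\big).$$

**Theorem 1.** *Let $z=1$. For every finite metric space and every integer $k\ge1$,*
$$\tfrac12\Phi_k\le\mathrm{opt}_k\le2\Phi_k .$$

The first three lemmas hold for all $z\ge1$.

**Lemma 2.1.** *The radii have the following properties.*

*(a) $\lambda\le\alpha_\lambda(x)\le\min\{\lambda n,\lambda+\Delta^z\}$. In particular, $G(\lambda)\to0$ as $\lambda\to0$, and $\Phi_k\ge0$.*

*(b) $\alpha_\lambda(x)$ is concave and increasing in $\lambda$.*

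*(c) If $z=1$, then $|\alpha_\lambda(x)-\alpha_\lambda(y)|\le d(x,y)$.*

*(d) $G(\lambda)\le\lambda k+2^z\mathrm{opt}_k$.*

*Proof.* Since $\psi_x(t)=\max_{A\subseteq V}\frac1n\sum_{y\in A}(t-d(x,y)^z)$, we have
$$\alpha_\lambda(x)=\min_{\emptyset\ne A\subseteq V}\frac1{|A|}\Big(\lambda n+\sum_{y\in A}d(x,y)^z\Big).$$
This gives (b), (c) and the lower bound in (a). The upper bounds in (a) come from $A=\{x\}$ and $A=V$. For (d), let $A$ be the cluster of $x$ in an optimal solution and let $c$ be its center. Use $d(x,y)^z\le2^{z-1}(d(x,c)^z+d(y,c)^z)$ and average over $x$. ∎

The order in the next definition is the one in Ekeland's variational principle [11].

**Definition 2.2 (stable points and packings).** Let $a:V\to(0,\infty)$ and $0<\theta<1$. Write $y\prec x$ if $a(y)<a(x)-\theta d(x,y)$. This is a strict partial order, and its minimal elements are called *stable*. A set $S$ is *separated* if $\theta d(s,s')\ge\min\{a(s),a(s')\}$ for all distinct $s,s'\in S$. A *packing* is a separated set of stable points.

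**Lemma 2.3.** *If $S$ is a maximal packing, then $d(x,S)\le a(x)/\theta$ for all $x\in V$.*

*Proof.* Choose a stable $x'$ with $x'=x$ or $x'\prec x$. Then $\theta d(x,x')\le a(x)-a(x')$. Maximality gives $\theta d(x',S)\le a(x')$. Add the two inequalities. ∎

Next we find a maximal packing with exactly $k$ points. The idea of controlling the number of centers through *maximum* independent sets is due to Archer et al. [2], and a similar one-point-at-a-time walk appears in [1].

**Lemma 2.4.** *Suppose that $\mathrm{opt}_k>0$, and fix $\theta$ and $\eta>0$. There are $\lambda>0$ and a function $a$ with*
$$a^z\ge\alpha_\lambda\qquad\text{and}\qquad\mathbf E_x\,a(x)^z-\lambda k\le\Phi_k+\eta k$$
*for which some maximal packing has exactly $k$ points.*

*Proof.* Start with $a^z=\alpha_\lambda$, where $\lambda$ is so small that $a$ is everywhere at most $\theta$ times the least positive distance. Then all points are stable, and every set with positive pairwise distances is a packing. Since $\mathrm{opt}_k>0$, the largest packing has more than $k$ points.

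Now raise $a(x)^z$ from $\alpha_\lambda(x)$ to $\alpha_{\lambda+\eta}(x)$, for one point $x$ at a time. When all points have been raised, replace $\lambda$ by $\lambda+\eta$ and continue. Eventually $a>\theta\Delta$ everywhere, and then the largest packing has one point.

If $S$ is a packing before $a(x)$ is raised, then $S\setminus\{x\}$ is a packing afterwards, because its own values are unchanged and no value has decreased. So the size of the largest packing drops by at most one per step, and at some moment it equals $k$. At that moment $\alpha_\lambda\le a^z\le\alpha_{\lambda+\eta}$. Hence $\mathbf E_x\,a(x)^z\le G(\lambda+\eta)\le\Phi_k+(\lambda+\eta)k$. ∎

The balls of radius $a(s)$ around the points of a packing may overlap. The key inequality says that a point can pay for all the balls that contain it, and for half of its own connection cost as well.

**Lemma 2.5.** *Let $\theta=\frac12$ and let $S$ be separated. For $y\in V$, let $T$ be the set of $s\in S$ with $d(s,y)<a(s)$ and $y\not\prec s$. If $T\ne\emptyset$, then*
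$$\sum_{s\in T}\big(a(s)-d(s,y)\big)+\tfrac12d(y,S)\le a(y).$$

*Proof.* List $T$ as $s_1,\dots,s_m$ in nondecreasing order of $a_i=a(s_i)$, and put $d_i=d(s_i,y)$. For $i<m$, separation gives $2a_i\le d(s_i,s_{i+1})\le d_i+d_{i+1}$. Thus $a_i-d_i\le\frac12(d_{i+1}-d_i)$. Since $d(y,S)\le d_1$, the left-hand side of the claim is at most
$$\tfrac12(d_m-d_1)+(a_m-d_m)+\tfrac12d_1=a_m-\tfrac12d_m .$$
This is at most $a(y)$ because $y\not\prec s_m$. ∎

*Proof of Theorem 1.* The first inequality is Lemma 2.1(d). For the second we may assume that $\mathrm{opt}_k>0$. Take $\lambda$, $a$ and a maximal packing $S$ of size $k$ from Lemma 2.4, with $\theta=\frac12$. Every $y\in V$ satisfies
$$\sum_{s\in S}\big(a(s)-d(s,y)\big)^++\tfrac12d(y,S)\le a(y).$$
This follows from Lemma 2.5 if the sum is positive, and from Lemma 2.3 otherwise. Now average over $y$. Each $s\in S$ contributes $\psi_s(a(s))\ge\lambda$, so
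$$\tfrac12\mathrm{cost}(S)\le\mathbf E_y\,a(y)-\lambda k\le\Phi_k+\eta k .$$
Letting $\eta\to0$ completes the proof. ∎

## 3. EXTENSION TO *k*-MEANS AND HIGHER POWERS

For $z>1$ the telescoping argument of Lemma 2.5 is not available. We use a sparser packing instead, and move each of its points a short distance.

**Theorem 2.** *For every $z\ge1$, every finite metric space and every integer $k\ge1$,*
$$2^{-z}\Phi_k\le\mathrm{opt}_k\le(22z)^z\,\Phi_k .$$

*Proof.* Again only the second inequality needs proof, and we may assume that $\mathrm{opt}_k>0$. Put $\theta=1/(16z)$ and $c=(22z)^z\ge4^{z+1}$. Take $\lambda$, $a$ and $S$ from Lemma 2.4, and let $B(x)=\{y:d(x,y)<a(x)\}$. Since $\psi_x(a(x)^z)\ge\lambda$, we have $|B(x)|\ge\lambda n/a(x)^z$.

For each $s\in S$ we find a point $s'$ within distance $3a(s)$ of $s$, and a set $W_s$ of points within distance $4a(s)$ of $s$, such that
$$\frac1n\sum_{y\in W_s}\Big(a(y)^z-\frac{d(y,s')^z}{c}\Big)\ge\lambda. \tag{1}$$
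Start at $s$, and repeatedly move from the current point $x$ to a point of $B(x)$ with a smaller value of $a$. Stop when no such point exists, or when the distance from $s$ is at least $2a(s)$. Let $s'$ be the final point. Then $d(s,s')<3a(s)$ and $a(s')\le a(s)$.

If $a(y)\ge a(s')$ for all $y\in B(s')$, take $W_s=B(s')$. The left-hand side of (1) is then at least $\psi_{s'}(a(s')^z)\ge\lambda$.

Otherwise $d(s,s')\ge2a(s)$, so $B(s)$ and $B(s')$ are disjoint. Let $W_s$ be their union, which has at least $2\lambda n/a(s)^z$ points. Every $y\in W_s$ is within distance $4a(s)$ of both $s$ and $s'$. Stability of $s$ gives $a(y)^z\ge(1-4\theta)^za(s)^z\ge\frac34a(s)^z$, while $d(y,s')^z/c\le\frac14a(s)^z$. So (1) holds in this case too.

The sets $W_s$ are pairwise disjoint. Indeed, let $s,t\in S$ be distinct with $a(s)\le a(t)$. Separation gives $a(s)\le\theta d(s,t)$, and stability of $t$ then gives $a(t)\le2\theta d(s,t)$. Hence $4a(s)+4a(t)<d(s,t)$.

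Let $S'=\{s':s\in S\}$. By Lemma 2.3, every $y$ has some $s\in S$ with $d(y,s)\le a(y)/\theta$, and stability of $s$ gives $a(s)\le2a(y)$. Therefore $d(y,S')\le(16z+6)a(y)$, and so $a(y)^z-d(y,S')^z/c\ge0$. Using this bound outside the sets $W_s$ and (1) inside them, we get
$$\mathbf E_y\,a(y)^z-\mathrm{cost}(S')/c\ge\lambda k.$$
Thus $\mathrm{opt}_k\le c(\Phi_k+\eta k)$ for every $\eta>0$. ∎

## 4. ESTIMATING THE COST BY RANDOM SAMPLING

Put $c_1=2$, put $c_z=(22z)^z$ for $z>1$, and let $\rho_z=2^zc_z$. Then $\rho_1=4$, and Theorems 1 and 2 say that
$$\mathrm{opt}_k\le c_z\Phi_k\le\rho_z\,\mathrm{opt}_k. \tag{2}$$

**Theorem 3.** *Fix $z\ge1$ and $\beta>0$, and let $0<\epsilon<1$. In the multiplicative model one can compute in time $\widetilde O(n/\epsilon^2)$ numbers $Z_1,\dots,Z_n$ such that, with probability at least $2/3$, all $k$ satisfy*
$$\mathrm{opt}_{\lceil(1+\epsilon)k\rceil}\le Z_k\le(\rho_z+\beta)\,\mathrm{opt}_k .$$

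**Theorem 4.** *Fix $z\ge1$ and $\beta>0$, and let $0<\epsilon<1$. In the additive model one can compute in time $\widetilde O(k/\epsilon^2)$ a number $Z$ such that, with probability at least $2/3$,*
$$\mathrm{opt}_k\le Z\le(\rho_z+\beta)\,\mathrm{opt}_k+\epsilon\Delta^z .$$

The slack in Theorem 3 matters for few values of $k$. Consider $k\le m$ and let $t=\lceil\epsilon m\rceil$. Positive costs lie in $[1/n,R^z]$, so $\mathrm{opt}_k>(1+\beta)\mathrm{opt}_{k+t}$ holds only $O(\log(nR))$ times in each residue class modulo $t$. For all other $k\le m$ we have $\mathrm{opt}_k\le(1+\beta)Z_k$, so $Z_k$ approximates $\mathrm{opt}_k$ itself.

### 4.1. Estimating the Average Radius

Fix $\lambda$, and write $\alpha=\alpha_\lambda$ and $G=G(\lambda)$. Let $H$ be a known number with $\alpha(x)\le H\lambda$ for all $x$. By Lemma 2.1(a), we may take $H=n$ or $H=1+\Delta^z/\lambda$. In this subsection $0<\eta,\delta\le\frac12$, and $\widetilde O$ hides powers of $\log(H/(\eta\delta))$. From now on $c$ denotes a sufficiently large constant.

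**Lemma 4.1.** *There is a procedure that, given $x$, with probability at least $1-\delta$ runs in time $\widetilde O(\eta^{-2}\alpha(x)/\lambda)$ and returns a number in $[(1-\eta)\alpha(x),(1+\eta)\alpha(x)]$.*

*Proof.* For $t=\lambda,2\lambda,4\lambda,\dots$, draw $\lceil c(t/\lambda)\eta^{-2}\log(H/\delta)\rceil$ random points $y$. Let $\hat\psi(u)$ be the average of $(u-d(x,y)^z)^+$ over them. If $\hat\psi(t)\ge\lambda$, find the solution of $\hat\psi(u)=\lambda$ by sorting, and return it.

Put $u_-=\min\{t,(1-\eta)\alpha(x)\}$ and $u_+=(1+\eta)\alpha(x)$. By convexity, $\psi_x(u_-)\le(1-\eta)\lambda$ and $\psi_x(u_+)\ge(1+\eta)\lambda$. For $u\le t$, the terms of $\hat\psi(u)$ lie in $[0,t]$. Hence Lemma A.1 shows that, with probability at least $1-\delta$, every round with $t\le3H\lambda$ has $\hat\psi(u_-)<\lambda$, and has $\hat\psi(u_+)\ge\lambda$ if $u_+\le t$.

In that event any returned value is in the required interval. Moreover, the procedure stops no later than the first round with $t\ge u_+$, and in that round $t\le3\alpha(x)$. ∎

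We make only polynomially many calls to this procedure. In the analysis we may therefore replace each failed call by one that returns $\alpha(x)$ at no cost. With a polynomially smaller $\delta$, this changes the execution with negligible probability. Algorithms that exceed their stated time bound are stopped.

**Lemma 4.2.** *Suppose that a number $g\in[G/4,4G]$ is known. Let $f(x)$ be a possibly random value with $|f(x)|\le\kappa\alpha(x)$, which can be generated independently in each call at cost $T\alpha(x)/\lambda$, where $T\ge1$. Then, with probability at least $1-\delta$, one can estimate the mean of $f$ within $\pm\eta G$ at cost $O\big(TH(1+\kappa^2/\eta^2)\log(1/\delta)\big)$.*

*Proof.* Average $f$ over $N=\lceil c(1+\kappa^2/\eta^2)(H\lambda/g)\log(1/\delta)\rceil$ random points. We have $|f|\le\kappa H\lambda$ and $\mathbf Ef^2\le\kappa^2H\lambda G$, so Lemma A.2 gives the accuracy. By Lemma A.1, the values of $\alpha$ at the sampled points sum to at most $2NG$, except with probability $\delta/2$. The cost is then at most $2TNG/\lambda$. ∎

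Estimating every sampled radius to accuracy $\eta$ would cost $\widetilde O(H/\eta^4)$. The multilevel Monte Carlo method [13] removes a factor $\eta^{-2}$.

**Lemma 4.3.** *With probability at least $1-\delta$, one can compute in time $\widetilde O(H/\eta^2)$ a number $\hat G$ with $G\le\hat G\le(1+\eta)G$.*

*Proof.* After rescaling, it suffices to estimate $G$ within $\pm\eta G$. For $j\ge1$, let $A_j(x)$ be the output of Lemma 4.1 with accuracy $2^{-j}$, and let $A_0=0$.

First we find $g$. Evaluate $A_1$ at random points until the sum exceeds $B=cH\lambda\log(1/\delta)$, and let $g$ be $B$ divided by the number of points used. The values lie in $[0,2H\lambda]$ and have mean $m\in[G/2,3G/2]$. By Lemma A.1, except with probability $\delta/4$, the number of points is between $B/(2m)$ and $2B/m$. Then $g\in[G/4,4G]$. Since $\alpha\le2A_1$, this step takes time $\widetilde O(H)$.

Let $L=\lceil\log_2(2/\eta)\rceil$. The mean of $A_L=\sum_{j=1}^L(A_j-A_{j-1})$ is within $\eta G/2$ of $G$. Apply Lemma 4.2 to each $f=A_j-A_{j-1}$, with $\kappa=3\cdot2^{-j}$, $T=\widetilde O(4^j)$, accuracy $\eta/(2L)$ and failure probability $\delta/(4L)$. Level $j$ takes time
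$$\widetilde O\big(4^jH(1+4^{-j}L^2/\eta^2)\big)=\widetilde O(H/\eta^2).$$
The sum of the $L$ estimates is within $\eta G$ of $G$. ∎

### 4.2. Concluding the Proofs of Theorems 3 and 4

Fix a constant $\gamma\in(0,\frac12]$ with $(1+\gamma)^2\rho_z\le\rho_z+\beta$. The function $F_k(\lambda)=G(\lambda)-\lambda k$ is concave and tends to 0 at 0. Hence, if $F_k(\lambda^*)\ge0$, then
$$F_k(\lambda)\ge\frac{F_k(\lambda^*)}{1+\gamma}\qquad\text{for }\frac{\lambda^*}{1+\gamma}\le\lambda\le\lambda^*. \tag{3}$$
In both proofs we choose $\delta$ small enough for a union bound over the logarithmically many values of $\lambda$.

*Proof of Theorem 3.* Let $\Lambda$ consist of the numbers $(1+\gamma)^j/n\le R^z$ with $j\ge0$. For each $\lambda\in\Lambda$, compute $\hat G(\lambda)$ by Lemma 4.3 with $H=n$ and $\eta=\min\{\epsilon,\gamma\}$. With $k'=\lceil(1+\epsilon)k\rceil\ge2$, output
$$Z_k=c_z(1+\gamma)\max_{\lambda\in\Lambda}\big(\hat G(\lambda)-\lambda k'\big)^+ .$$
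The total time is $\widetilde O(n/\epsilon^2)$.

For $\lambda\le1/n$ we have $\alpha_\lambda\le1$. Only points at distance zero contribute to such a radius, so $F_{k'}$ is linear on $(0,1/n]$. For $\lambda\ge R^z$, Lemma 2.1(a) gives $F_{k'}(\lambda)\le0$. So if $\Phi_{k'}>0$, the supremum is attained in $[1/n,R^z]$. By (3) and (2), $Z_k\ge c_z\Phi_{k'}\ge\mathrm{opt}_{k'}$.

Conversely, $k'\ge(1+\eta)k$ gives $\hat G(\lambda)-\lambda k'\le(1+\eta)F_k(\lambda)\le(1+\gamma)\Phi_k$. The upper bound now follows from (2). ∎

*Proof of Theorem 4.* Scale so that $\Delta=1$, and put $\xi=\epsilon/(3c_z)$. Let $\Lambda$ consist of the numbers $(1+\gamma)^j\xi/k\le2/k$ with $j\ge0$. For each $\lambda\in\Lambda$, apply Lemma 4.3 with $H=3/\lambda$ and $\eta=\min\{\gamma,\xi/(\lambda k)\}$. Up to logarithmic factors, this takes time
$$\frac H{\eta^2}\le\frac3{\lambda\gamma^2}+\frac{3\lambda k^2}{\xi^2}=O(k/\epsilon^2).$$
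Output
$$Z=c_z\Big(\xi+(1+\gamma)\max_{\lambda\in\Lambda}\big(\hat G(\lambda)-\lambda k\big)^+\Big).$$

Values $\lambda>2/k$ do not affect $\Phi_k$. Indeed, for $k\ge2$ they have $F_k(\lambda)\le1+\lambda-\lambda k<0$, and $F_1$ is constant for $\lambda\ge1$. For $\lambda<\xi/k$ we have $F_k(\lambda)\le G(\xi/k)=F_k(\xi/k)+\xi$. The remaining values are covered by (3). Hence $Z\ge c_z\Phi_k\ge\mathrm{opt}_k$.

Conversely, $\hat G(\lambda)-\lambda k\le(1+\eta)F_k(\lambda)+\eta\lambda k\le(1+\gamma)\Phi_k+\xi$. By (2), $Z\le(\rho_z+\beta)\mathrm{opt}_k+3c_z\xi$. ∎

## 5. LOCAL COMPUTATION OF A *k*-MEDIAN CLUSTERING

In this section $z=1$, and we count distance queries. A *clustering oracle* has read access to a random string. It first runs a set-up phase. Afterwards, given any $x\in V$, it returns a center $\sigma(x)\in V$ that does not depend on earlier requests. The set-up is determined by the input and the random string. Repeating it in every request therefore gives a local computation algorithm with no preprocessing.

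Let $\ell=\log(2nR/\epsilon)$, where we put $R=1$ in the additive model. The notation $O^*$ hides factors polynomial in $\ell/\epsilon$. "With high probability" (w.h.p.) means with probability at least $1-e^{-C\ell}$, for a constant $C$ as large as we wish.

**Theorem 5.** *Let $0<\epsilon<1$. There are clustering oracles with the following properties, each with probability at least $2/3$.*

*(a) In the multiplicative model, $\sigma$ uses at most $(1+\epsilon)k$ centers and $\mathbf E_x\,d(x,\sigma(x))\le(8+\epsilon)\mathrm{opt}_k$. The set-up makes $O^*(n)$ queries. A request makes $O^*(n)$ queries in the worst case, and $O^*(k)$ on average over $x$.*

*(b) In the additive model, $\sigma$ uses at most $k$ centers and $\mathbf E_x\,d(x,\sigma(x))\le(8+\epsilon)\mathrm{opt}_k+\epsilon\Delta$. The set-up and every request make $O^*(k)$ queries.*

Let $\eta$ be a sufficiently small constant multiple of $\epsilon^2$, and let $K=c\ell/\eta$. We first treat one value of $\lambda$, and then combine two consecutive values.

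### 5.1. A Local Solution for a Fixed Opening Cost

**Lemma 5.1.** *For each $\lambda>0$, the random string defines a set $S_\lambda\subseteq V$ such that w.h.p.:*

*(a) $d(x,S_\lambda)\le7\alpha_\lambda(x)$ for all $x$;*

*(b) $\lambda|S_\lambda|+\frac12\mathrm{cost}(S_\lambda)\le(1+O(\eta))G(\lambda)+O(\lambda\ell)$;*

*(c) for every $x$, one can decide whether $x\in S_\lambda$, and find a nearest point of $S_\lambda$, with $O^*(\alpha_\lambda(x)/\lambda)$ queries.*

We use the following theorem of Ghaffari [12]. For graphs with at most $N$ vertices and degrees at most $D$, there is a randomized local algorithm that decides whether a given vertex belongs to a maximal independent set fixed by the random string. It explores the graph from that vertex with $\mathrm{poly}(D)\log N$ adjacency queries, and it succeeds with probability $1-1/\mathrm{poly}(N)$.

*Proof.* Write $\alpha=\alpha_\lambda$. Apply Lemma 4.1 to each point, with its own part of the random string. After rescaling, w.h.p. this defines a function $a$ with $\alpha\le a\le(1+\eta)\alpha$, such that evaluating $a(x)$ takes $O^*(a(x)/\lambda)$ queries. Fix such an $a$, and use Definition 2.2 with $\theta=\frac12$. The *weight* of $U\subseteq V$ is
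$$w(U)=\frac1{\lambda n}\sum_{y\in U}a(y).$$

*Construction.* Let $Y_1,Y_2,\dots$ be independent uniform points. The *$r$-sample* consists of the points $Y_i$ with $i\le\lceil r\,a(Y_i)/\lambda\rceil$. For a fixed set $U$, the number of such indices with $Y_i\in U$ is a sum of independent indicators, with mean between $r\,w(U)$ and $r\,w(U)+1$. In particular, the $r$-sample misses $U$ with probability at most $e^{-r\,w(U)}$.

From two independent sequences, take an $\eta$-sample $F$ and a $K$-sample $P$. Define a graph $\Gamma$ whose vertices are the points $s\in P$ that are $\prec$-minimal in $P$ and satisfy $d(s,F)>2a(s)$. Join $s$ and $s'$ if $d(s,s')<2\min\{a(s),a(s')\}$. Let $I$ be a maximal independent set of $\Gamma$, to be specified below, and put $S_\lambda=S=F\cup I$. Note that $I$ is separated.

*Proof of (a).* Let $x\in P$, and choose $x'$ that is $\prec$-minimal in $P$ with $x'=x$ or $x'\prec x$. Either $d(x',F)\le2a(x')$, or $x'$ is a vertex of $\Gamma$ and $d(x',I)\le2a(x')$. As in Lemma 2.3, we get
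$$d(x,S)\le2a(x)\qquad\text{for all }x\in P. \tag{4}$$
Now let $x\in V$. By Lemma 2.1(c), $a(y)\ge\alpha(x)-d(x,y)$. So the ball $\{y:d(x,y)<\alpha(x)\}$ has weight at least 1, and w.h.p. it contains some $y\in P$. This point has $a(y)\le3\alpha(x)$, and (4) gives (a).

*Proof of (b).* For nonempty $C\subseteq V$, let $U(C)=\{y:d(y,C)>2a(y)\}$. The following statements hold w.h.p.

1. $|F|\le2\eta\,w(V)+O(\ell)$.
2. For every $x$, if $\{y:y\prec x\}$ misses $P$, then this set has weight at most $\eta$.
3. For every nonempty $C$, if $U(C)$ misses $P$, then $w(U(C))\le\eta|C|$.

The first follows from Lemma A.1. The second fails with probability at most $ne^{-K\eta}$, and the third with probability at most $\sum_{m\ge1}n^me^{-K\eta m}$. By (4), the third statement applies to $C=S$.

Let
$$p(y)=\sum_{s\in I:\ y\not\prec s}\big(\alpha(s)-d(s,y)\big)^+.$$
For $s\in I$, the values $(\alpha(s)-d(s,y))^+$ have average $\lambda$ over $y$, and each is at most $a(y)$. By statement 2, omitting the points $y\prec s$ lowers this average by at most $\eta\lambda$. Hence $\mathbf E_y\,p(y)\ge(1-\eta)\lambda|I|$.

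If $p(y)>0$, then $p(y)+\frac12d(y,S)\le a(y)$ by Lemma 2.5 applied to $I$. The same inequality is immediate if $p(y)=0$ and $y\notin U(S)$. For the remaining $y$, which lie in $U(S)$, the left-hand side is at most $4a(y)$ by (a). Averaging and using statement 3, we obtain
$$(1-\eta)\lambda|I|+\tfrac12\mathrm{cost}(S)\le(1+\eta)G(\lambda)+3\eta\lambda|S|.$$
Together with statement 1, this proves (b).

*Proof of (c).* Order the points within distance $7a(x)$ of $x$ by their distance from $x$, breaking ties by a fixed order of $V$. Let $N(x)$ be the initial segment before the first point of $F$, or the whole ball if it misses $F$. Let $N^*(x)$ be the longest initial segment of weight at most $K$; it does not depend on the samples. If some initial segment has weight more than $K$, the shortest one meets $F$ w.h.p. Hence, w.h.p., for all $x$ we have $N(x)\subseteq N^*(x)$ and $|P\cap N(x)|=O(K^2)$.

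Every $y$ in this ball has $a(y)\le9a(x)$. So the points of $F$ and $P$ in the ball occur among the first $M=\lceil9Ka(x)/\lambda\rceil$ terms of their sequences. To *explore* $x$, query its distances to these $2M$ terms. Then go through the terms in the ball in order, evaluate $a$ to decide membership in $F$ and $P$, and stop at the first point of $F$. This finds that point, if it exists, and the set $P\cap N(x)$.

The sum of $a(y)/\lambda$ over the terms that lie in $N^*(x)$ has mean at most $2MK$, and each summand is at most $M$. By Lemma A.1 the sum is $O(MK)$ w.h.p. So exploring $x$ takes $O^*(a(x)/\lambda)$ queries.

If $d(s,F)>2a(s)$, then $N(s)$ contains $s$, every $y\prec s$, and every possible neighbor of $s$ in $\Gamma$. Thus one exploration decides whether $s$ is a vertex, all degrees are $O(K^2)$, and $O(K^2)$ further explorations list the neighbors of $s$. This takes $O^*(a(s)/\lambda)$ queries in total.

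We must choose $I$ so that the search does not reach points of much larger radius. Adjacent vertices satisfy $a(s')\ge a(s)-\frac12d(s,s')>a(s)-a(s')$, so their radii differ by a factor less than 2. Put a vertex in class $j$ if $2^j\le a(s)<2^{j+1}$. Then edges join only equal or consecutive classes. First use Ghaffari's algorithm to choose a maximal independent set in each even class. Then use it in each odd class, on the vertices that have no chosen neighbor. The union $I$ is a maximal independent set of $\Gamma$. Deciding whether $s\in I$ explores $O^*(1)$ points, all of radius $O(a(s))$.

Finally, by (a), a nearest point of $S$ to $x$ is either the point of $F$ found by exploring $x$, or one of the $O(K^2)$ points of $P\cap N(x)$. We test each of these for membership in $I$. Membership of $x$ in $F$ is determined by $a(x)$ and the random string. ∎

### 5.2. Concluding the Proof of Theorem 5

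We combine two solutions by a local version of the rounding of Jain and Vazirani [16].

*Proof of Theorem 5.* Suppose first that $k\le4K$. Then the set-up can compute all centers, and a request makes $k$ queries. For (a), Chen [6] finds with $O^*(n)$ queries a weighted set of $O^*(1)$ points that w.h.p. preserves the cost of every set of $k$ centers within a factor $1\pm\frac1{10}$. We query all distances from this set to $V$ and run the 6-approximation of [16]. For (b), by [9, Theorem 1], a 3-approximate solution for a sample of $O^*(k)$ points w.h.p. has cost at most $8\,\mathrm{opt}_k+\epsilon\Delta$.

For $k>4K$, it is enough to prove (b) with $(1+\epsilon)k$ centers. Indeed, we may run the oracle for $\bar k=\lfloor k/(1+\epsilon)\rfloor\ge K$. Deleting the centers of the smallest optimal clusters shows that $\mathrm{opt}_{\bar k}\le\mathrm{opt}_k+2\epsilon\Delta$, and we rescale $\epsilon$. So from now on $k\ge K$, and $(1+\epsilon)k$ centers are allowed. By Lemmas 5.1(b) and 2.1(d),
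$$\lambda|S_\lambda|+\tfrac12\mathrm{cost}(S_\lambda)\le(1+O(\eta))(\lambda k+2\,\mathrm{opt}_k). \tag{5}$$

*The search for $\lambda$.* Let $k'=(1+\epsilon/2)k$. Start with $\lambda=R$ in (a) and $\lambda=\Delta$ in (b), and repeatedly divide $\lambda$ by $1+\eta$. For each value, compute $\hat G\in[G(\lambda),2G(\lambda)]$ and an estimate $m$ of $|S_\lambda|$ with error at most $\eta k$. Stop as soon as one of the following holds:

- (A) $m>k'$;
- (B) $\hat G>\lambda k/\eta$;
- (C) $\lambda\le1/(8n)$ in (a), or $\lambda\le\eta\Delta/k$ in (b).

We visit $O^*(1)$ values. For all of them we may take $H=n$ in (a) and $H=O(k/\eta)$ in (b). All of them also satisfy $G(\lambda)/\lambda\le2k/\eta$. For the first value this follows from Lemma 2.1(a), and for the others from the failure of (B) one step earlier. By Lemma 5.1(b), $|S_\lambda|=O(k/\eta)$. At the first value $|S_\lambda|=O(\ell)$, so (A) does not hold there.

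Lemma 4.3 gives $\hat G$ with $O^*(H)$ queries. To obtain $m$, let $L$ be the set of points among the first $\lceil2KH\rceil$ terms of the two sequences, so that $S_\lambda\subseteq L$. Test each point of $L$ for membership with probability $q=\min\{1,c\ell/(\eta^3k)\}$, and divide the count by $q$. By Lemma A.2 the error is at most $\eta k$ w.h.p. By Lemma A.1, w.h.p. the values $\alpha_\lambda/\lambda\le H$ sum to $O^*(Hk)$ over $L$, and to $O^*(H)$ over the tested points. So this step also takes $O^*(H)$ queries.

If we stop without (A), let $\sigma(x)$ be the nearest point of $S_\lambda$. There are at most $k'+\eta k$ centers. In case (B), Lemma 2.1(d) gives $\lambda k=O(\eta)\mathrm{opt}_k$, so by (5) the cost is at most $(4+O(\eta))\mathrm{opt}_k$. In case (C) of (a), the cost is zero because $7\alpha_\lambda<1$. In case (C) of (b), inequality (5) bounds it by $(4+O(\eta))\mathrm{opt}_k+O(\eta\Delta)$.

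*Combining two solutions.* Suppose that (A) holds. Let $S_1=S_{(1+\eta)\lambda}$ and $S_2=S_\lambda$, with size estimates $m_1\le k'<m_2$ and nearest-point maps $\sigma_1,\sigma_2$. Choose $b\in[0,1]$ with $(1-b)m_1+bm_2=k'$. Then $(1-b)|S_1|+b|S_2|$ is within $\eta k$ of $k'$. Taking the same combination of the two instances of (5), we get
$$(1-b)\,\mathrm{cost}(S_1)+b\,\mathrm{cost}(S_2)\le(4+O(\eta))\,\mathrm{opt}_k-\tfrac12\epsilon\lambda k. \tag{6}$$
If $b\le\frac12$, take $\sigma=\sigma_1$. It uses at most $k'+\eta k$ centers, and by (6) its cost is at most $(8+O(\eta))\mathrm{opt}_k$.

If $b>\frac12$, use the random string to mark each point of $V$ independently with probability $b$. Let $\sigma(x)=\sigma_2(x)$ if this point is marked, and let $\sigma(x)=\sigma_2(\sigma_1(x))$ otherwise. Every center lies in $\sigma_2(S_1)$ or is a marked point of $S_2$. The expected number of such points is at most $(1-b)|S_1|+b|S_2|\le k'+\eta k$. By Lemma A.1, w.h.p. there are at most $(1+\epsilon)k$ of them.

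Write $d_i=d(x,S_i)$. The triangle inequality gives $d(x,\sigma_2(\sigma_1(x)))\le2d_1+d_2$. So the expected value of $d(x,\sigma(x))$ is at most
$$d_2+2(1-b)d_1\le2\big((1-b)d_1+bd_2\big).$$
By (6), the expected cost is at most $(8+O(\eta))\mathrm{opt}_k$. By Markov's inequality, among $O(\ell/\epsilon)$ independent markings there is w.h.p. one of cost at most $(8+\epsilon/2)\mathrm{opt}_k$.

Lemmas 5.1(a) and 2.1 show that $d(x,\sigma(x))$ and $\alpha_\lambda(\sigma_1(x))$ are both $O(\alpha_\lambda(x))$. Hence $\sigma(x)$ can be computed with $O^*(\alpha_\lambda(x)/\lambda)$ queries, and Lemma 4.2 estimates the cost of each marking within $\pm\eta G(\lambda)$ with $O^*(H)$ queries. The left-hand side of (6) is nonnegative, so $\lambda k=O(\mathrm{opt}_k/\epsilon)$. By Lemma 2.1(d) and the choice of $\eta$, this gives $\eta G(\lambda)\le\frac\epsilon4\mathrm{opt}_k$. The set-up selects the marking with the least estimate, whose cost is then at most $(8+\epsilon)\mathrm{opt}_k$.

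In all cases the set-up makes $O^*(H)$ queries. A request for $x$ makes $O^*(\alpha_\lambda(x)/\lambda)$ queries. This is $O^*(H)$ in the worst case and $O^*(G(\lambda)/\lambda)=O^*(k)$ on average. ∎

## 6. LOWER BOUNDS

All instances in this section have distances in $\{0,1\}$, so the bounds hold for every $z$.

**Theorem 6.** *Let $k$ be sufficiently large. The following bounds hold for every finite approximation factor.*

*(a) If $10/\sqrt k\le\epsilon\le1/16$ and $n\ge2k$, then computing the single number $Z_k$ of Theorem 3 requires $\Omega(n/\epsilon^2)$ queries.*

*(b) In the same range of $\epsilon$, computing the number $Z$ of Theorem 4 requires $\Omega(k/\epsilon^2)$ queries.*

*(c) In the additive model with $\epsilon\le1/200$, listing $k$ approximately optimal centers with probability at least $1/2$ requires $\Omega(k^2)$ queries.*

*(d) For $\epsilon\le1/400$, a clustering oracle as in Theorem 5(b) requires $\Omega(k)$ queries per request in the worst case, unless its set-up makes $\Omega(k^2)$ queries.*

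For $\epsilon<10/\sqrt k$, part (a) gives $\Omega(nk)$ by monotonicity, and this is matched by [19]. So the complexity of constant-factor estimation in the multiplicative model is $\widetilde\Theta(n\min\{k,\epsilon^{-2}\})$ for all $\epsilon\le1/16$ and $n\ge2k$.

We use the following game. Each point has an independent uniform label in $\{1,\dots,N\}$, except for some *anchors* whose labels are known. A query tells whether two distinct points have the same label. A point other than an anchor becomes *exposed*, and its label is revealed, once it has received a positive answer or has taken part in at least $N/2$ queries.

**Lemma 6.1.** *In expectation, $Q$ queries expose at most $8Q/N$ points.*

*Proof.* Let $x$ be an unexposed point that is not an anchor. Condition on the transcript and on all other labels. The label of $x$ is then uniform on a set that omits fewer than $N/2$ labels. So a query involving $x$ is positive with probability at most $2/N$, and positive answers expose at most $4Q/N$ points in expectation. At most $4Q/N$ points take part in $N/2$ or more queries. ∎

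*Proof of Theorem 6.* (a) Let $N=\lfloor k/2\rfloor$ and take one anchor for each label. *Flag* each of the other points independently with probability $p$, where $p$ is one of
$$p_\pm=(1\pm8\epsilon)\frac{k-N}{n-N}\le\frac34 .$$
Two distinct points are at distance 0 if they have the same label and neither is flagged. All other distances are 1.

The number $X$ of distinct locations is $N$ plus the number of flags. It has mean $k\pm8\epsilon(k-N)$ and variance at most $k$. By Chebyshev's inequality, with probability at least $0.99$ we have $X\le k$ under $p_-$ and $X>(1+2\epsilon)k$ under $p_+$. In the first case $\mathrm{opt}_k=0$, and in the second $\mathrm{opt}_{\lceil(1+\epsilon)k\rceil}>0$. So the estimator distinguishes $p_-$ from $p_+$ with constant advantage.

Let the algorithm play the game above, and reveal the flag of each point when it is exposed. This determines all queried distances. Flags are independent of labels, so only revealed flags contribute to the Kullback–Leibler divergence between the two distributions of transcripts. Each contributes at most
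$$\frac{(p_+-p_-)^2}{p_+(1-p_+)}=O(\epsilon^2k/n).$$
By the chain rule and Lemma 6.1, the divergence is $O(Q\epsilon^2/n)$. By Pinsker's inequality it must be $\Omega(1)$.

(b) Take $n=2k$ in the same construction. The two cases now have $\mathrm{opt}_k=0$ and $\mathrm{opt}_k\ge(X-k)/n>\epsilon$, so testing whether $Z\le\epsilon$ distinguishes them. Replacing every point by the same number of copies gives arbitrarily large instances.

(c) Take $N=k$ and $n\ge k^2$, with no anchors or flags. Then $\mathrm{opt}_k=0$, and with probability $1-o(1)$ every label occurs at least $n/(2k)$ times. We may assume that the algorithm outputs distinct points $x_1,\dots,x_k$. With probability at least $0.49$ they carry at least $0.99k$ different labels.

Let $E_i$ be the event that $x_i$ is unexposed and the other centers carry at least $0.99k-1$ different labels. By Lemma 6.1,
$$\sum_i\mathbf{Pr}[E_i]\ge0.49k-8Q/k.$$
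The event $E_i$ is determined by the transcript and the labels of the points other than $x_i$. So, as in Lemma 6.1, given $E_i$ the point $x_i$ shares its label with another center with probability at least $0.4$. On the other hand, if any $E_i$ holds, then at most $2(0.01k+1)$ centers share a label with another center. Hence $\sum_i\mathbf{Pr}[E_i]\le0.05k+5$, and $Q=\Omega(k^2)$.

(d) Request the centers of $2400k$ random points. If the oracle uses at most $k$ centers, the expected fraction of points whose center is not seen is at most $1/2400$. This fraction is therefore at most $1/400$ with probability at least $5/6$. The centers seen then solve the problem in (c) with probability at least $\frac23\cdot\frac56>\frac12$. So the set-up and the $O(k)$ requests together make $\Omega(k^2)$ queries. ∎

## APPENDIX A: CONCENTRATION BOUNDS

We use two standard bounds. In both, $X$ is a sum of independent random variables $X_i$.

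**Lemma A.1 (Chernoff–Hoeffding bound).** *Let $0\le X_i\le M$ and $0<\zeta\le1$.*

- *If $\mathbf E[X]\le u$, then $\mathbf{Pr}[X\ge(1+\zeta)u]\le\exp(-\zeta^2u/(3M))$.*
- *If $\mathbf E[X]\ge u$, then $\mathbf{Pr}[X\le(1-\zeta)u]\le\exp(-\zeta^2u/(2M))$.*

**Lemma A.2 (Bernstein bound).** *If $|X_i|\le M$ and $\sum_i\mathbf E[X_i^2]\le v$, then for every $t>0$,*
$$\mathbf{Pr}\big[|X-\mathbf E[X]|\ge t\big]\le2\exp\Big(-\frac{t^2}{2v+2Mt}\Big).$$
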